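# LINEAR ESTIMATORS OF A CONDITIONAL DENSITY CAN MISS THE MINIMAX RATE ON WEIGHTED HERMITE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the conditional density of $Y$ given $X$ from $n$ independent copies of $(X,Y+\varepsilon)$, under the design-weighted $\mathbb L^2$ loss. The target lies in the weighted Hermite class of Comte and Lacour, with regularity $(s_1,s_2)$ and a large enough radius; no uniform bound on it is imposed. The design density is of order $(1+|x|)^{-1-\kappa}$ with $\kappa>1$. The noise is either zero or ordinary smooth with a regular characteristic function. Whenever the class is nonempty, we determine up to constants both the minimax risk and the best risk of estimators that are linear in the responses. With noise and $\kappa>2s_1$, the second exceeds the first by a power of $n$. Projecting a linear estimator onto subprobability densities attains the minimax rate. For these designs and nonempty classes, the rates of Comte and Lacour are minimax exactly when $\kappa\le 2s_1+s_1/s_2$ for direct data, and exactly when $\kappa\le 2s_1$ for noisy data.

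*Key words and phrases.* Conditional density. Deconvolution. Heavy-tailed design. Hermite basis. Linear estimators. Lower bounds.

*AMS 2020 Classification.* 62G07, 62C20.

## 1. Introduction

This paper asks how accurately the conditional density $p(x,y)$ of $Y$ given $X=x$ can be estimated when both variables range over the real line. The data are $n$ independent copies of $(X,Z)$, where $Z=Y+\varepsilon$ and the noise has a known law of smoothness order $\alpha$. Direct observation corresponds to $\alpha=0$.

Comte and Lacour (2021), hereafter CL, treat this problem by least squares in the Hermite basis. For regularity $(s_1,s_2)$, they bound the squared empirical risk by a multiple of
$$\rho_n^{\rm CL}=n^{-1/(D+1/(2s_1))},\qquad D=1+\frac1{2s_1}+\frac{2\alpha+1}{2s_2}.\tag{1}$$
They state a matching lower bound for direct data, in the design-weighted norm and under a condition on the design. We determine how far (1) can be improved when the design has polynomial tails, first by linear estimators and then by arbitrary ones. All numbered references to CL are to the preprint version.

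### 1.1. Related literature

Minimax theory for conditional densities under quadratic loss mostly concerns a covariate in a compact set; see Efromovich (2007) and Brunel et al. (2007). Bertin et al. (2016) measure the effect of the design density on the pointwise risk. Other losses are treated by Li et al. (2022), Bilodeau et al. (2023) and Norets and Stenborg Petterson (2026).

For regression, unbounded designs are studied by Kohler et al. (2009) and Zamolodtchikov (2026). Li and Neykov (2026) show that a large conditional variance on a rare set can spoil the usual regression rate. For a single density, the unit mass constraint shapes the rates on unbounded domains (Juditsky and Lambert-Lacroix, 2004; Goldenshluger and Lepski, 2014).

Linear estimators are known to be nearly minimax on Gaussian ellipsoids and to fail on $\ell^1$-type bodies (Donoho et al., 1990). For densities under quadratic loss, they fail on Besov balls of integrability index below 2 (Donoho et al., 1996). Our gap has the same geometric origin. Here, however, both the smoothness and the loss are measured in one Hilbert norm, and the $\ell^1$ constraint comes only from $p(x,\cdot)$ being a density.

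### 1.2. The role of rare covariate values

The following picture is heuristic. The class of CL controls smoothness only on average over $X$, so $p(x,\cdot)$ may be a tall spike where the design density $f$ is small. With bandwidths $(h_1,h_2)$, a deconvolution estimator of $p(x,\cdot)$ has integrated variance of order
$$V=\frac1{nh_1f(x)\,h_2^{2\alpha+1}}.$$
In the tails $V$ exceeds 1, but spikes make these tails too large to discard. A linear estimator has to pay $V$, since the spike could be anywhere. An estimator that uses positivity and unit mass pays only $V^{1/(1+\alpha)}$ when $0<\alpha<1$. A heavy-tailed design has enough such covariate values for this saving to change the global rate.

### 1.3. Linear and minimax rates

Let $f(x)\asymp(1+|x|)^{-1-\kappa}$ with $\kappa>1$, and put
$$t=\min\Big\{\frac1{2s_1},\ \frac1\kappa\Big(1+\frac1{2s_2}\Big)\Big\},\qquad d=t-\min\Big\{\alpha,\frac1\kappa\Big\}(\kappa t-1)_+ .\tag{2}$$
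Suppose that the noise satisfies Assumption **A2** below, and that the class is nonempty and has a large enough radius. We prove that the best linear rate and the minimax rate are respectively
$$\rho_n^{\rm lin}=n^{-1/(D+t)},\qquad \rho_n^*=(\ell_n/n)^{1/(D+d)}.\tag{3}$$
Here $\ell_n=(\log n)^{1+\alpha}$ if $\alpha\kappa=1$ and $\kappa>2s_1$, and $\ell_n=1$ otherwise.

For example, take $s_1=s_2=1$, exponential noise and a Student design with six degrees of freedom. Then $\rho_n^{\rm CL}=n^{-2/7}$, $\rho_n^{\rm lin}=n^{-4/13}$ and $\rho_n^*=n^{-6/19}$.

The rate $\rho_n^*$ is reached by a classical correction, which projects an estimator onto the densities (Gajek, 1986; Glad et al., 2003). This correction is known never to increase the loss. In our setting it can gain a power of $n$.

### 1.4. Plan of the paper

Section 2 gives the framework. Section 3 treats linear estimators. Section 4 treats general estimators and draws the consequences for the bounds of CL. Section 5 contains some remarks and Section 6 the proofs. The facts on Hermite approximation that we use are proved in the Appendix.

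## 2. Model and assumptions

### 2.1. Notation

We write $\langle x\rangle=1+|x|$, $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$, and $u^*(\xi)=\int e^{i\xi y}u(y)dy$. Convolution is denoted by $\star$ and acts on the second variable of a bivariate function. We set
$$\|F\|_f^2=\int\|F(x,\cdot)\|^2f(x)dx,\qquad \|F\|_n^2=\frac1n\sum_{i=1}^n\|F(X_i,\cdot)\|^2,$$
and $\mathbb L^2_f$ is the Hilbert space with norm $\|\cdot\|_f$.

Fix real numbers $s_1,s_2>0$ and an integer $r>\max(s_1,s_2)$. Fix also a kernel $K$ such that $K^*$ is smooth, even, $[0,1]$-valued, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$. Put $K_h=h^{-1}K(\cdot/h)$.

Constants implicit in $\lesssim$ and $\asymp$ may depend on the design, the noise and $(s_1,s_2)$. They may also depend on the radius $R$ below, except in the constructions of elements of the class.

### 2.2. Design and noise

**Assumption A1.** *There are $\kappa>1$ and $c_f\ge1$ such that $c_f^{-1}\le f(x)\langle x\rangle^{1+\kappa}\le c_f$ for all $x$.*

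**Assumption A2.** *The noise is independent of $(X,Y)$ and has a known law $\mu$. Either $\varepsilon=0$ and $\alpha=0$, or $\alpha>0$ and, for all $\xi\in\mathbb R$ and $j\ge0$,*
$$|\mu^*(\xi)|\gtrsim\langle\xi\rangle^{-\alpha},\qquad |(\mu^*)^{(j)}(\xi)|\le C_j\langle\xi\rangle^{-\alpha-j}.$$

Gamma laws of any shape $\alpha>0$ satisfy **A2**, and so does the Laplace law, with $\alpha=2$.

### 2.3. Weighted Hermite classes

Let $(\varphi_j)_{j\ge0}$ be the orthonormal Hermite functions and $S_m=\operatorname{span}(\varphi_0,\dots,\varphi_{m-1})$. Let $\Pi_{m_1,m_2}$ be the orthogonal projection of $\mathbb L_f^2$ onto $S_{m_1}\otimes S_{m_2}$. We denote by $\mathcal C(R)$ the set of conditional densities $p\in\mathbb L_f^2$ such that
$$\|p-\Pi_{m_1,m_2}p\|_f^2\le R(m_1^{-s_1}+m_2^{-s_2})\qquad\text{for all }m_1,m_2\ge1.\tag{4}$$
These are the conditional densities in the class (19) of CL. Define
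$$\kappa_\pm=2s_1\pm s_1/s_2 .$$

**Proposition 1.** *Assume **A1**. If $\kappa<\kappa_-$, then $\mathcal C(R)$ is empty for every $R$. If $\kappa\ge\kappa_-$, it is nonempty for $R$ large enough.*

## 3. Linear estimation

### 3.1. Definition and an example

We call an estimator *linear* if
$$\hat p=\sum_{i=1}^n\Lambda_i(\mathbf X,Z_i),\qquad \mathbf X=(X_1,\dots,X_n),\tag{5}$$
for some measurable maps $\Lambda_i$ with values in $\mathbb L^2_f$. These maps may depend on $f,\mu,s_1,s_2$ and $R$.

This definition covers the estimators (12) and (27) of CL, kernel quotients and local polynomials. It also covers their ridge-regularized versions, their truncations in $x$, and any tuning based on the design.

We will use the following linear estimator. Given $\rho\in(0,1)$, put
$$h_1=\rho^{1/(2s_1)},\qquad h_2=\rho^{1/(2s_2)},\qquad T=\rho^{-t}.\tag{6}$$
Partition $\mathbb R$ into cells $I$ of length $h_1$, and let $n_I$ be the number of $X_i$ in $I$. Let $\phi_I$ be the vector of the first $r$ orthonormal polynomials for the uniform probability on $I$. Set
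$$\widehat H_I=n_I^{-1}\sum_{X_i\in I}\phi_I(X_i)\,{}^t\phi_I(X_i),\qquad \Omega_I=\{n_I\ge1,\ \lambda_{\min}(\widehat H_I)\ge c_f^{-2}2^{-2-\kappa}\}.$$
Let $v$ be the usual deconvolution kernel, given by $v^*(\xi)=K^*(h_2\xi)/\mu^*(\xi)$. On $\Omega_I$ and for $x\in I\cap[-T,T]$, define
$$\hat p_\rho(x,y)=\sum_{X_i\in I}w_i(x)\,v(y-Z_i),\qquad w_i(x)=n_I^{-1}\,{}^t\phi_I(x)\widehat H_I^{-1}\phi_I(X_i).$$
In all other cases $\hat p_\rho(x,y)=0$. This estimator uses $f$ only through $c_f$ and $\kappa$.

### 3.2. The best linear rate

**Theorem 1.** *Assume **A1**, **A2** and $\kappa\ge\kappa_-$, and let $R$ be large enough. Then for $n$ large enough:*

*(i) every linear estimator satisfies $\sup_{p\in\mathcal C(R)}\mathbb E_p\|\hat p-p\|_f^2\gtrsim\rho_n^{\rm lin}$;*

*(ii) for $\rho=\rho_n^{\rm lin}$, we have $\sup_{p\in\mathcal C(R)}\mathbb E_p\big[\|\hat p_\rho-p\|_f^2+\|\hat p_\rho-p\|_n^2\big]\lesssim\rho_n^{\rm lin}$.*

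The proof of (i) compares the variance of the estimator at a fixed smooth density with its bias at spiked densities.

## 4. General estimators

### 4.1. The minimax rate

The set $\mathcal D=\{u\in\mathbb L^2(\mathbb R):u\ge0,\ \int u\le1\}$ is closed and convex. The projection onto it is $\mathrm Pu=(u-\lambda)_+$, where $\lambda\ge0$ is the smallest number for which this function has integral at most 1. Define
$$\tilde p_\rho(x,\cdot)=\mathrm P\,\hat p_\rho(x,\cdot).$$

**Theorem 2.** *Under the assumptions of Theorem 1, for $n$ large enough:*

*(i) every estimator, even one that knows $f$, satisfies $\sup_{p\in\mathcal C(R)}\mathbb E_p\|\hat p-p\|_f^2\gtrsim\rho_n^*$;*

*(ii) for $\rho=\rho_n^*$, we have $\sup_{p\in\mathcal C(R)}\mathbb E_p\big[\|\tilde p_\rho-p\|_f^2+\|\tilde p_\rho-p\|_n^2\big]\lesssim\rho_n^*$.*

### 4.2. Consequences for the bounds of Comte and Lacour

As in CL, let $L(m)=\sup_x\sum_{j<m}\varphi_j^2(x)$ and $\Psi_m=(\int\varphi_j\varphi_kf)_{j,k<m}$. Their optimal dimension in $x$ is $m_1^\star\asymp(\rho_n^{\rm CL})^{-1/s_1}$.

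**Corollary 1.** *Under the assumptions of Theorem 1, the following hold for the loss $\|\cdot\|_f^2$.*

*(a) If $\alpha>0$ and $\kappa>2s_1$, all linear estimators miss the minimax rate by a power of $n$. In all other cases some linear estimator attains it.*

*(b) The rate $\rho_n^{\rm CL}$ is the best linear rate if and only if $\kappa\le\kappa_+$.*

*(c) With noise, $\rho_n^{\rm CL}$ is minimax if and only if $\kappa\le2s_1$.*

*(d) Without noise, $\rho_n^{\rm CL}$ is minimax if and only if $\kappa\le\kappa_+$. This is equivalent to*
$$L(m_1^\star)\|\Psi_{m_1^\star}^{-1}\|_{\rm op}=O(n).\tag{7}$$

Up to a logarithm, (7) is the stability condition of Cohen et al. (2013), which CL use for upper bounds. For our designs, it thus also marks the exact range in which their direct rate cannot be improved.

**Remark.** Theorem 1 of CL assumes their stronger condition (20). By (16) below, this condition forces $\kappa\le2s_1-2$ under **A1**. Their proof uses a reference density that does not depend on $x$. By Lemma 1(a), such a density can belong to $\mathcal C(R)$ only if $\kappa\ge2s_1$, so that argument does not cover these designs.

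A nonemptiness hypothesis is in fact needed. The Student design with three degrees of freedom and $s_1=s_2=3$ meets their hypotheses, but $\mathcal C(R)$ is then empty. Under **A1**, our Theorem 2 establishes their conclusion for all $\kappa\in[\kappa_-,\kappa_+]$.

## 5. Concluding remarks

The absence of a uniform bound in (4) matters. If one adds $\|p\|_\infty\le B$, then $\|p\mathbf 1_{|x|>T}\|_f^2\lesssim BT^{-\kappa}$, and the proof of Theorem 1(ii) works with $\min(t,1/\kappa)$ in place of $t$. When $\kappa>2s_1$ and $\alpha\kappa<1$, we have $d>1/\kappa$. A uniform bound then changes the minimax exponent, even for direct data.

Our estimators use $s_1,s_2$ and $\kappa$, and we do not address adaptation. Theorem 1(i) does not cover model selection driven by the responses, which is a nonlinear operation. Laguerre classes, light-tailed designs and supersmooth noise are also outside our results.

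## 6. Proofs

Let $\Pi_m^x$ and $\Pi_m^y$ be the orthogonal projections of $\mathbb L^2_f$ onto $S_m\otimes\mathbb L^2(dy)$ and $\mathbb L^2(fdx)\otimes S_m$. They commute, and $\Pi_{m_1,m_2}=\Pi^x_{m_1}\Pi^y_{m_2}$. Hence (4) is equivalent to
$$\|p-\Pi_m^xp\|_f^2\le Rm^{-s_1}\quad\text{and}\quad\|p-\Pi_m^yp\|_f^2\le Rm^{-s_2}\qquad(m\ge1).\tag{8}$$

We fix a smooth nonnegative dyadic partition of unity $(\eta_j)_{j\ge0}$, with $\langle x\rangle\asymp2^j$ on the support of $\eta_j$ and $|\eta_j^{(i)}|\lesssim2^{-ij}$. Let $g$ be the density proportional to $(1+y^2)^{-r-1}$, and put $g_W=W^{-1}g(\cdot/W)$. Then
$$|g^{(i)}|\lesssim g,\qquad g\star g\lesssim g,\qquad g(y-z)\gtrsim g(y)g(z).$$

### 6.1. Regularity of the class

**Lemma 1.** *Uniformly in $p\in\mathcal C(R)$, $M\ge1$ and $h\in(0,1]$:*

*(a) $\|p\mathbf 1_{|x|>M}\|_f\lesssim M^{-s_1}$ and $\|p\mathbf 1_{|y|>M}\|_f\lesssim M^{-s_2}$;*

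*(b) $\|p-K_h\star p\|_f\lesssim h^{s_2}$;*

*(c) $\|p-Q\|_f\lesssim h^{s_1}$ for some $Q$ which, on each cell of length $h$, is a polynomial in $x$ of degree less than $r$ with coefficients in $\mathbb L^2(dy)$.*

*Proof.* We have $\|\Pi_1^yp\|_f\le\|\varphi_0\|_\infty\le1$, so $\|p\|_f^2\le1+R$. We may therefore assume $M\ge4$ in (a) and $h\le1/8$ in (b).

For (a), take $m=\lfloor M^2/16\rfloor$. By Lemma 6(a) in the Appendix, the parts of $\Pi_m^xp$ on $\{|x|>M\}$ and of $\Pi_m^yp$ on $\{|y|>M\}$ have norm $\lesssim2^{-m}m^{(1+\kappa)/4}$. Conclude with (8).

For (b), take $m=\lfloor(8h)^{-2}\rfloor$. The map $u\mapsto u-K_h\star u$ has norm at most 1 on $\mathbb L^2$, and at most $2^{-m}$ on $S_m$ by Lemma 6(a). Conclude again with (8).

For (c), let $F_j=\Pi^x_{4^j}p$ and choose $J\ge0$ with $2^{-J}\asymp h$. Lemma 6(b) and (8) give
$$\|\partial_x^rF_J\|_f\lesssim1+\sum_{j=1}^J2^{jr}\|F_j-F_{j-1}\|_f\lesssim h^{s_1-r}.$$
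On each cell, let $Q$ be the Taylor polynomial of $F_J$ at the left endpoint. As $f$ varies by a bounded factor on a cell, $\|F_J-Q\|_f\lesssim h^r\|\partial_x^rF_J\|_f\lesssim h^{s_1}$. Finally, $\|p-F_J\|_f\lesssim h^{s_1}$ by (8). □

### 6.2. Proof of Proposition 1

*Necessity.* We may assume $s_2>1/2$, since otherwise $\kappa_-\le0$. For $p\in\mathcal C(R)$ and $W\ge1$, the Cauchy–Schwarz inequality gives
$$1=\int p(x,y)dy\le\sqrt{2W}\,\|p(x,\cdot)\|+\sum_{j\ge0}\sqrt{2^{j+1}W}\,\|p(x,\cdot)\mathbf 1_{|y|>2^jW}\|.$$
Take norms in $\mathbb L^2(f\mathbf 1_{|x|>M}dx)$ and use Lemma 1(a). This yields
$$M^{-\kappa/2}\lesssim W^{1/2}(M^{-s_1}+W^{-s_2}).$$
Choosing $W=M^{s_1/s_2}$ and letting $M\to\infty$ gives $\kappa\ge\kappa_-$.

*Sufficiency.* For smooth $F$, put $|F|_x=\|\langle x\rangle^rF\|_f+\sum_{i\le r}\|\partial_x^iF\|_f$, and define $|F|_y$ likewise. With $h_1,h_2$ as in (6), call $F$ a *block of size $\rho\le1$* if
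$$\|F\|_f+h_1^r|F|_x+h_2^r|F|_y\lesssim\sqrt\rho .$$
For such a block, Lemma 6(c), applied for each fixed $y$, gives
$$m^{s_1/2}\|F-\Pi_m^xF\|_f\lesssim\min\{(h_1\sqrt m)^{s_1},(h_1\sqrt m)^{s_1-r}\}.$$
The analogous bound holds in $y$. The right side is bounded, and its sum along a geometric sequence of sizes is bounded uniformly in $m$. So a single block, or a sum of blocks of geometrically decreasing sizes, satisfies (8) with a fixed radius.

Now let $\kappa\ge\kappa_-$, put $\nu=(2s_1-\kappa)_+\le s_1/s_2$, and define the conditional density
$$p_0(x,y)=\sum_{j\ge0}\eta_j(x)\,g_{2^{j\nu}}(y).\tag{9}$$
The $j$-th term has norm $\lesssim2^{-j(\kappa+\nu)/2}\le2^{-js_1}$. It satisfies $|\cdot|_x\lesssim2^{jr-js_1}$ and $|\cdot|_y\lesssim2^{j\nu r-js_1}$. It is therefore a block of size $2^{-2js_1}$, and $p_0\in\mathcal C(R)$ for $R$ large enough. □

Note that $p_0(x,y)=g(y)$ when $\kappa\ge2s_1$.

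### 6.3. Calibration

From now on $\kappa\ge\kappa_-$ and $h=h_2$. In addition to (6), put
$$T_0=\rho^{-1/\max(\kappa,2s_1)},\quad U=\rho T^\kappa,\quad A=\frac1{nh_1h^{2\alpha+1}},\quad V(x)=A\langle x\rangle^{1+\kappa}.$$
From (2) and $\kappa\ge\kappa_-$ we get
$$T_0\le T\le1/h_1,\qquad h\le U\le1/h,\qquad U>1\iff\kappa>2s_1 .$$
For a cell $I$ with left endpoint $x_I$, write $P_I=\mathbb P(X\in I)$. Then
$$nP_Ih^{2\alpha+1}V(x_I)\asymp1.\tag{10}$$
If $\rho=\rho_n^{\rm lin}$, then $A=\rho/T$. If $\rho=\rho_n^*$, then $A=\rho^{1+d}/\ell_n$.

Let $\Phi_a(V)=\min\{V,V^{1/(1+a)}\}$. Set $\bar\alpha=\alpha$ if $\alpha<1$, and $\bar\alpha=(1+1/\kappa)/2$ otherwise.

**Lemma 2.** *Let $\rho=\rho_n^*$ and $a\in\{\alpha,\bar\alpha\}$. For $n$ large enough,*
$$\int_0^{2T}\Phi_a(V)f\asymp\int_{T_0}^{2T}\Phi_a(V)f\asymp\rho,\qquad h\lesssim\Phi_a(V(T_0))\le\Phi_a(V(2T))\lesssim1/h .$$

*Proof.* We have $Vf\asymp A$ and $V^{1/(1+a)}f\asymp A^{1/(1+a)}\langle x\rangle^{-\gamma}$, where $\gamma=a(1+\kappa)/(1+a)$. The sign of $\gamma-1$ is that of $a\kappa-1$, which is also that of $\alpha\kappa-1$. If $\alpha\kappa\le1$, then $a=\alpha$. There are four cases.

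- *$\kappa\le2s_1$.* Here $T_0=T$, $A=\rho/T$ and $V(T)\asymp U\in[h,1]$. Both integrals are of order $AT=\rho$.
- *$\kappa>2s_1$ and $\alpha\kappa<1$.* Here $A=\rho U^\alpha/T$ and $V(T)\asymp U^{1+\alpha}$. Since $\gamma<1$, both integrals have the order of the part on $[T,2T]$, namely $UT^{-\kappa}=\rho$. Also $V(T_0)\asymp U^{\alpha-1/\kappa}\ge1/U\ge h$.
- *$\kappa>2s_1$ and $\alpha\kappa>1$.* Here $A=T_0^{-1-\kappa}$ and $V(T_0)\asymp1$. Since $\gamma>1$, both integrals have the order of the part on $[T_0,2T_0]$, namely $T_0^{-\kappa}=\rho$.
- *$\kappa>2s_1$ and $\alpha\kappa=1$.* Here $\gamma=1$, $A^{1/(1+\alpha)}=\rho/\log n$ and $V(T_0)\asymp1/\ell_n\gtrsim h$. Moreover $V\gtrsim1$ on $[\ell_nT_0,T]$, and $\log(T/(\ell_nT_0))\asymp\log T\asymp\log n$. Both integrals are thus of order $\rho$.

In every case, $\Phi_a(V(2T))\lesssim T^\kappa\int_T^{2T}\Phi_a(V)f\lesssim U\le1/h$. □

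### 6.4. Proof of the upper bounds

The next lemma quantifies the gain from projection. Its first step is the standard argument for least squares under an $\ell^1$ constraint.

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be independent with densities $u_i\star\mu$, where the $u_i$ are densities. Let $\hat u=\sum_iw_iv(\cdot-Z_i)$ with deterministic weights $|w_i|\lesssim1/N$, and put $V_N=h^{-2\alpha-1}/N$. Fix $a\in[0,\alpha]$ with $a<1$. Then for all $u\in\mathcal D$,*
$$\mathbb E\|\mathrm P\hat u-u\|^2\lesssim\|\mathbb E\hat u-u\|^2+G_a(V_N),\qquad G_a(V)=\min\{V,\ V^{1/(1+a)}+h^\alpha V\}.$$
*For $a=0$ the same bound holds without $\mathrm P$.*

*Proof.* By **A2**, $\|v\|^2\lesssim h^{-2\alpha-1}$ and $\|v\|_\infty\lesssim h^{-\alpha-1}$. Thus $\zeta=\hat u-\mathbb E\hat u$ satisfies $\mathbb E\|\zeta\|^2\lesssim V_N$. Since $\mathrm P$ is a contraction, this proves the bound with $V_N$, with or without $\mathrm P$. It remains to prove the other bound when $a>0$.

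*Step 1: the projection.* Let $\Delta=\mathrm P\hat u-u$, so that $\int|\Delta|\le2$. For $\tau>0$, the variational inequality for $\mathrm P$ gives
$$\|\Delta\|^2\le\int(\hat u-u)\Delta\le\big(\|\mathbb E\hat u-u\|+\|(|\zeta|-\tau)_+\|\big)\|\Delta\|+2\tau .$$
Hence
$$\|\Delta\|^2\le2\|\mathbb E\hat u-u\|^2+2\|(|\zeta|-\tau)_+\|^2+4\tau.\tag{11}$$

*Step 2: a pointwise bound.* The variable $\zeta(y)$ is a sum of independent centered terms bounded by $b=Ch^\alpha V_N$. Its variance satisfies $\sigma^2(y)\lesssim V_N(\omega\star\mu)(y)$, where
$$\omega=\frac1N\sum_i\frac{v^2}{\|v\|^2}\star u_i$$
is a density. For any $b'\ge b$, Bennett's inequality implies $\mathbb P(|\zeta(y)|\ge z)\le2\big(e\sigma^2(y)/(b'z)\big)^{z/b'}$.

Fix an integer $k>1/(1-a)$. Put $W=V_N^{-1/(1+a)}$ and $\tau=1/W+kb$. For $z\ge\tau$ we may take $b'=z/k$. Integrating in $z$, and using also the trivial bound by the variance, we get
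$$\mathbb E(|\zeta(y)|-\tau)_+^2\lesssim\min\{\sigma^2(y),\ \sigma^{2k}(y)W^{2k-2}\}.\tag{12}$$

*Step 3: integration in $y$.* By **A2** and two integrations by parts, the inverse Fourier transform of $\eta_j\mu^*$ is bounded by $C2^{j(1-a)}\min\{1,(2^j|z|)^{-2}\}$. These functions are summable in $\mathbb L^1$. Hence $\mu$ has a density, and this density is bounded by $C|z|^{a-1}$.

Let $\mu_1$ be the restriction of $\mu$ to $[-W,W]$, and $\mu_2=\mu-\mu_1$. Then $\int\omega\star\mu_1\lesssim W^a$, and Young's inequality gives $\int(\omega\star\mu_2)^k\lesssim W^{1-(1-a)k}$. In (12), use the first bound where $\omega\star\mu_1\ge\omega\star\mu_2$ and the second elsewhere. We obtain
$$\mathbb E\|(|\zeta|-\tau)_+\|^2\lesssim V_NW^a+V_N^kW^{1-(1-a)k}W^{2k-2}=2/W .$$
Inserting this in (11) proves the lemma. □

*Proof of Theorems 1(ii) and 2(ii).* Let $(\check p,a)$ be $(\hat p_\rho,0)$ in the first case and $(\tilde p_\rho,\bar\alpha)$ in the second. Take $Q$ from Lemma 1(c), with cell length $h_1$, and put
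$$B(x)=\|(p-Q)(x,\cdot)\|^2+\|(p-K_h\star p)(x,\cdot)\|^2 .$$
By Lemma 1, $\int Bf\lesssim\rho$. As $p(x,\cdot)$ is a density, $\|K_h\star p(x,\cdot)\|\le\|K_h\|$, so
$$\|p(x,\cdot)\|^2\lesssim B(x)+1/h.\tag{13}$$
Combining (13), Lemma 1(a) and the definition of $t$ gives
$$\|p\mathbf 1_{|x|>T}\|_f^2\lesssim\min\{T^{-2s_1},\ \rho+T^{-\kappa}/h\}\lesssim\rho .$$

Let $x\in I\cap[-T,T]$ and $N=\max(n_I,1)$. On $\Omega_I$, the weights satisfy $|w_i(x)|\lesssim1/N$ and reproduce polynomials of degree less than $r$. Also $\mathbb E[v(\cdot-Z_i)\mid\mathbf X]=K_h\star p(X_i,\cdot)$. The conditional bias of $\hat p_\rho(x,\cdot)$ is therefore
$$K_h\star\Big(\sum_iw_i(x)(p-Q)(X_i,\cdot)-(p-Q)(x,\cdot)\Big)+(K_h\star p-p)(x,\cdot).$$
Using Lemma 3 on $\Omega_I$ and (13) on its complement, we find
$$\mathbb E\big[\|(\check p-p)(x,\cdot)\|^2\mid\mathbf X\big]\lesssim B(x)+\frac1N\sum_{X_i\in I}B(X_i)+G_a(V_N)+\frac{\mathbf 1_{\Omega_I^c}}h.\tag{14}$$

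Given $n_I\ge1$, the matrix $\widehat H_I$ is an average of $n_I$ bounded i.i.d. matrices. By **A1**, their mean has smallest eigenvalue at least $c_f^{-2}2^{-1-\kappa}$. Chebyshev's inequality gives $\mathbb P(\Omega_I^c\mid n_I)\lesssim1/N$, and this is trivial when $n_I=0$. Since $1/(hN)\le G_a(V_N)$, the last term of (14) is absorbed by the preceding one after conditioning on $n_I$.

The function $G_a$ is concave and increasing, and $\mathbb E[1/N]\le2/(nP_I)$. By Jensen's inequality and (10), $\mathbb EG_a(V_N)\lesssim G_a(V(x_I))$. Integrating (14) against $f$ and adding the tail bound yields
$$\mathbb E\|\check p-p\|_f^2\lesssim\rho+\int_0^{2T}G_a(V)f .$$

For the empirical norm, sum (14) over $x=X_i$ and divide by $n$. We have $\mathbb E[n_IG_a(V_N)]/n=P_I\,\mathbb EG_a(V_{N'})$, where $N'-1$ is binomial with parameters $(n-1,P_I)$. As $\mathbb E[1/N']\le1/(nP_I)$, the same bound follows.

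In Theorem 1(ii), the last integral is of order $AT=\rho$. In Theorem 2(ii), Lemma 2 shows that on $[0,2T]\cap\{V\ge1\}$,
$$h^\alpha V\le\Phi_a(V)\,(h\Phi_a(V))^a\lesssim\Phi_a(V).$$
Thus $G_a(V)\lesssim\Phi_a(V)$ on $[0,2T]$, and the integral is $\lesssim\rho$ by Lemma 2. □

### 6.5. Test densities

For a smooth function $u$ on $\mathbb R$, put
$$\mathcal N(u)=\|u\|^2+h^{2r}\Big(\|\langle y\rangle^ru\|^2+\sum_{i\le r}\|u^{(i)}\|^2\Big).$$
Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $(0,1)$. Let $\chi_I(x)=\chi((x-x_I)/h_1)$. The next lemma lets us insert a different density in each cell of the tail.

**Lemma 4.** *Let $\mathcal J$ be a set of cells contained in $[T_0,2T]$. Let $(u_I)_{I\in\mathcal J}$ be smooth densities with $\sum_IP_I\mathcal N(u_I)\lesssim\rho$. Then*
$$p(x,y)=p_0(x,y)+\sum_{I\in\mathcal J}\chi_I(x)\{u_I(y)-p_0(x,y)\}$$
*belongs to $\mathcal C(R)$ for all $R$ above a constant independent of $\rho$.*

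*Proof.* For each $x$, $p(x,\cdot)$ is a mixture of two densities. On $[T_0,2T]$ we have $\langle x\rangle\lesssim1/h_1$, and hence $\langle x\rangle^\nu\lesssim1/h$. So (9) gives $\mathcal N(\partial_x^ip_0(x,\cdot))\lesssim\langle x\rangle^{-\nu}$ on this interval, for $i\le r$. Moreover,
$$\int_{T_0}^\infty\langle x\rangle^{-\nu}f(x)dx\lesssim T_0^{-\kappa-\nu}=\rho .$$
The $\chi_I$ have disjoint supports and $|\chi_I^{(i)}|\lesssim h_1^{-i}$. By the Leibniz rule, $p-p_0$ is a block of size $\rho$. The result follows from Section 6.2. □

Polynomially decaying reference densities (Fan, 1991) and Meyer wavelets (Pensky and Vidakovic, 1999) are standard tools in deconvolution, and we use both. Let $\psi$ be a Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\psi^*$ has compact support not containing 0. In particular $\int\psi=0$. Put $\psi_k(y)=\psi(y/h-k)$.

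If $W\gtrsim h$ and $|k|\le W/h$, then $\langle y/W\rangle\lesssim\langle y/h-k\rangle$. Consequently,
$$g(y/h-k)\lesssim g(y/W),\qquad\sum_{|k|\le W/h}|\psi_k^{(i)}(y)|\lesssim h^{-i}g(y/W)\quad(i\le r).\tag{15}$$
The functions $\chi_I\otimes\psi_k$ are orthogonal in $\mathbb L_f^2$, with squared norms of order $P_Ih$. We denote their normalized versions by $e_{I,k}$.

**Lemma 5.** *If $W\gtrsim h$ and $|k|\le W/h$, then*
$$\int\frac{(\psi_k\star\mu)^2}{g_W\star\mu}\lesssim\frac{W\,h^{2\alpha+1}}{\min(W,1)^\alpha}.$$

*Proof.* For $0<b\le1$, let $\Gamma_b(z)=\mathbb E\psi(z-\varepsilon/b)$, so that $\Gamma_b^*(\xi)=\psi^*(\xi)\mu^*(\xi/b)$. By **A2**, each derivative of $\Gamma_b^*$ is $O(b^\alpha)$, and its support is a fixed compact set. Hence $|\Gamma_b|\lesssim b^\alpha g$. Also $\|\Gamma_b\|\gtrsim b^\alpha$ by Plancherel's identity. Since $|\psi|\lesssim g$,
$$b^{2\alpha}\lesssim\|\Gamma_b\|^2\lesssim b^\alpha\,\mathbb E\int g(z)g(z-\varepsilon/b)dz\lesssim b^\alpha\,\mathbb Eg(\varepsilon/b).$$
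As $\mathbb Eg(\varepsilon/W)$ is nondecreasing in $W$, it follows that
$$g_W\star\mu\gtrsim g_W\,\mathbb Eg(\varepsilon/W)\gtrsim\min(W,1)^\alpha g_W .$$
Finally, $\psi_k\star\mu(z)=\Gamma_h(z/h-k)$. By (15), its square is $\lesssim h^{2\alpha}g(z/h-k)\,Wg_W(z)$. Divide the two bounds and integrate. □

### 6.6. Proof of Theorem 2(i)

Take $\rho=\rho_n^*$, and let $\mathcal J$ consist of all cells contained in $[T_0,2T]$. Put $W_I=1/\Phi_\alpha(V(x_I))$. By this definition and Lemma 2,
$$W_I\min(W_I,1)^\alpha=\frac1{V(x_I)},\qquad h\lesssim W_I\lesssim\frac1h,\qquad\sum_{I\in\mathcal J}\frac{P_I}{W_I}\asymp\rho .$$
For signs $\theta=(\theta_{I,k})$, define
$$u_I=g_{W_I}+\frac\delta{W_I}\sum_{|k|\le W_I/h}\theta_{I,k}\psi_k .$$
By (15), for a small constant $\delta>0$, $u_I$ is a density with $u_I\ge g_{W_I}/2$ and $\mathcal N(u_I)\lesssim1/W_I$. Lemma 4 then provides $p_\theta\in\mathcal C(R)$.

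Let $\theta$ and $\theta'$ differ only at $(I,k)$. The two conditional densities of $Z$ differ by $\pm2\delta W_I^{-1}\chi_I\otimes(\psi_k\star\mu)$. Both are at least $\chi_I\otimes(g_{W_I}\star\mu)/2$. The Kullback divergence $\mathrm{KL}$ between the laws of the samples is at most $n$ times the $\chi^2$ divergence for one observation. Lemma 5 and (10) give
$$\mathrm{KL}\lesssim\frac{nP_Ih^{2\alpha+1}}{W_I\min(W_I,1)^\alpha}=nP_Ih^{2\alpha+1}V(x_I)\lesssim1 .$$

We conclude by Assouad's argument, using $\int\min(d\mathbb P_\theta,d\mathbb P_{\theta'})\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). The coefficients of $p_\theta$ and $p_{\theta'}$ on $e_{I,k}$ have a squared difference of order $P_Ih/W_I^2$. Therefore
$$\mathbb E_\theta\langle\hat p-p_\theta,e_{I,k}\rangle_f^2+\mathbb E_{\theta'}\langle\hat p-p_{\theta'},e_{I,k}\rangle_f^2\gtrsim P_Ih/W_I^2 .$$
Average over $\theta$, sum over $(I,k)$ and apply Bessel's inequality. The maximal risk is at least a constant times
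$$\sum_{I\in\mathcal J}\frac{W_I}h\cdot\frac{P_Ih}{W_I^2}\asymp\rho.\qquad\square$$

### 6.7. Proof of Theorem 1(i)

If $\kappa\le2s_1$, then $\rho_n^{\rm lin}=\rho_n^*$ and Theorem 2(i) applies. So assume $\kappa>2s_1$, in which case $p_0(x,y)=g(y)$. Take $\rho=\rho_n^{\rm lin}$, and let $\mathcal J$ consist of the cells contained in $[T,2T]$. Since $A=\rho/T$, we have $V(x_I)\asymp U$ for $I\in\mathcal J$. Also $\sum_IP_IU\asymp\rho$.

*Spiked densities.* Put $\tau=\sqrt{Uh}\le1$. For an integer $|k|\le1/h$ and $\theta\in\{-1,1\}^{\mathcal J}$, define
$$u_I=(1-\tau)g+\tau\Big\{g_h(\cdot-kh)+\frac\delta h\theta_I\psi_k\Big\}.$$
For a small constant $\delta>0$ this is a density, and $\mathcal N(u_I)\lesssim1+\tau^2/h\lesssim U$. Lemma 4 provides $p_{k,\theta}\in\mathcal C(R)$.

*Choice of the location.* Let $\hat p$ be linear, with maximal risk $\mathcal R<\infty$. Put $\hat c_{I,k}=\langle\hat p,e_{I,k}\rangle_f$ and $\sigma_{I,k}^2=\mathbb E\operatorname{Var}_{p_0}(\hat c_{I,k}\mid\mathbf X)$. Bessel's inequality at $p_0$ gives $\sum_{I,k}\sigma_{I,k}^2\le\mathcal R$. There are at least $1/h$ values of $k$, so one of them satisfies
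$$\sum_{I\in\mathcal J}\sigma_{I,k}^2\le h\,\mathcal R .$$
Fix this $k$, and write $\mathbb E_\theta$ for the expectation under $p_{k,\theta}$.

*Effect of one sign.* Fix $I$. By (5), $\hat c_{I,k}=\sum_i\lambda_i(\mathbf X,Z_i)$. Given $\mathbf X$, the terms are independent. Their sum is square integrable under every element of the class, and hence so is each term, for almost every $\mathbf X$.

Let $\bar\lambda_i$ be $\lambda_i$ minus its conditional mean under $p_0$. Then
$$\sigma_{I,k}^2=\mathbb E\sum_i\int\bar\lambda_i(\mathbf X,z)^2(g\star\mu)(z)dz .$$
Let $\theta'$ be $\theta$ with the sign at $I$ reversed. Because $\int\psi_k\star\mu=0$,
$$\mathbb E_\theta\hat c_{I,k}-\mathbb E_{\theta'}\hat c_{I,k}=\frac{2\delta\tau\theta_I}h\,\mathbb E\sum_i\chi_I(X_i)\int\bar\lambda_i(\mathbf X,z)(\psi_k\star\mu)(z)dz .$$
Apply the Cauchy–Schwarz inequality, then Lemma 5 with $W=1$, then (10). This gives
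$$(\mathbb E_\theta\hat c_{I,k}-\mathbb E_{\theta'}\hat c_{I,k})^2\lesssim\frac{\tau^2}{h^2}\,\sigma_{I,k}^2\,nP_Ih^{2\alpha+1}\asymp\frac{\sigma_{I,k}^2}h .$$

*Conclusion.* The coefficients of $p_{k,\theta}$ and $p_{k,\theta'}$ on $e_{I,k}$ have a squared difference of order $\tau^2P_I/h=UP_I$. Writing $b_I(\theta)=\mathbb E_\theta\hat c_{I,k}-\langle p_{k,\theta},e_{I,k}\rangle_f$ for the bias, we get
$$UP_I\lesssim b_I(\theta)^2+b_I(\theta')^2+\sigma_{I,k}^2/h .$$
By the inequalities of Jensen and Bessel, $\sum_Ib_I(\theta)^2\le\mathcal R$ for every $\theta$. Averaging the last display over $\theta$ and summing over $I$ yields $\rho\lesssim\mathcal R$. □

### 6.8. Proof of Corollary 1

By (2), $t=1/(2s_1)$ exactly when $\kappa\le\kappa_+$. Also $d<t$ exactly when $\alpha>0$ and $\kappa>2s_1$. With Theorems 1 and 2, this proves everything except the equivalence with (7). For that we show
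$$L(m)\|\Psi_m^{-1}\|_{\rm op}\asymp m^{1+\kappa/2}.\tag{16}$$

For $u\in S_m$, we have $\|u\|_\infty^2\le\|u\|\|u'\|\le\sqrt{2m}\|u\|^2$ by (17) below. Hence $L(m)\le\sqrt{2m}$. Integrating $\sum_{j<m}\varphi_j^2$ over $[-4\sqrt m,4\sqrt m]$ and using Lemma 6(a) gives $L(m)\gtrsim\sqrt m$.

Next, $\|\Psi_m^{-1}\|_{\rm op}=\sup_{u\in S_m}\|u\|^2/\int u^2f$. This is $\lesssim m^{(1+\kappa)/2}$ by Lemma 6(a). For the reverse bound, let $u$ be the $\mathbb L^2$ projection of $\exp(-(x-\sqrt m/2)^2/2)$ onto $S_m$. By (18) below, $\|u\|\asymp1$ and $\int u^2f\lesssim m^{-(1+\kappa)/2}$. This proves (16).

For $\alpha=0$, condition (7) therefore reads $(1+\kappa/2)/s_1\le1+1/s_1+1/(2s_2)$, that is, $\kappa\le\kappa_+$. □

## Appendix

The following localization, Bernstein and Jackson inequalities are of a classical type. We prove them for the weights that we need. For $\beta\in\{0,1+\kappa\}$, write $\|u\|_\beta^2=\int|u|^2\langle x\rangle^{-\beta}dx$. Then $\|u\|_\beta\le\|u\|$ and $\|u(\cdot-z)\|_\beta\le\langle z\rangle^{\beta/2}\|u\|_\beta$.

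**Lemma 6.** *Let $m\ge1$.*

*(a) For $u\in S_m$, we have $\|u\mathbf 1_{|x|>4\sqrt m}\|\le2^{-m}\|u\|$, and the same inequality holds for $u^*$. Moreover $\|u\|\lesssim m^{\beta/4}\|u\|_\beta$.*

*(b) For $u\in S_m$, we have $\|u^{(r)}\|_\beta\lesssim m^{r/2}\|u\|_\beta$.*

*(c) For $F\in C^r(\mathbb R)$,*
$$\inf_{u\in S_m}\|F-u\|_\beta\lesssim m^{-r/2}\Big(\|\langle x\rangle^rF\|_\beta+\sum_{i\le r}\|F^{(i)}\|_\beta\Big).$$

*Proof.* We allow complex coefficients. If $u\in S_m$, then $xu$ and $u'$ lie in $S_{m+1}$, and $u^*\in S_m$. The equation $-\varphi_j''+x^2\varphi_j=(2j+1)\varphi_j$ gives
$$\|xu\|^2+\|u'\|^2\le2m\|u\|^2.\tag{17}$$

(a) Iterating (17) yields $\|x^mu\|^2\le(4m)^m\|u\|^2$, which implies the tail bound. At least three quarters of $\|u\|^2$ thus comes from $[-4\sqrt m,4\sqrt m]$, and the last claim follows.

(b) It suffices to treat one derivative. Take $b=1/(8\sqrt{m+1})$ and write $u'=K_b'\star u+(u'-K_b\star u')$. By Minkowski's inequality, $\|K_b'\star u\|_\beta\lesssim\|u\|_\beta/b$. Applying (a) to $u'\in S_{m+1}$ and then to $u$ gives
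$$\|u'-K_b\star u'\|\le2^{-m}\|u'\|\lesssim2^{-m}m^{1/2+\beta/4}\|u\|_\beta .$$

(c) We may assume $m\ge4$. Put $b=2/\sqrt m$ and $\widetilde K(z)=K_b(z)e^{-z^2/2}$. The kernel $K$ has integral 1, and all its moments of positive order vanish. Expand $z\mapsto e^{-z^2/2}F(x-z)$ at 0 with an integral remainder of order $r$, and apply Minkowski's inequality. This gives
$$\|\widetilde K\star F-F\|_\beta\lesssim b^r\sum_{i\le r}\|F^{(i)}\|_\beta .$$
With $F_1=F\mathbf 1_{|x|\le1/b}$, we also have $\|\widetilde K\star(F-F_1)\|_\beta\lesssim b^r\|\langle x\rangle^rF\|_\beta$.

It remains to approximate $\widetilde K\star F_1$. By Fourier inversion,
$$\widetilde K\star F_1=\frac1{2\pi}\iint F_1(q)K^*(b\xi)\,\gamma_{q,\xi}\,dq\,d\xi,\qquad\gamma_{q,\xi}(x)=e^{i\xi(x-q)-(x-q)^2/2}.$$
The generating function of the Hermite polynomials gives $|\int\gamma_{q,\xi}\varphi_j|^2=\sqrt\pi\,e^{-\lambda}\lambda^j/j!$, with $\lambda=(q^2+\xi^2)/2$. For $|q|,|\xi|\le1/b$ we have $\lambda\le m/4$, so
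$$\inf_{u\in S_m}\|\gamma_{q,\xi}-u\|^2\le\sqrt\pi\,\frac{\lambda^m}{m!}\le\sqrt\pi\,(e/4)^m.\tag{18}$$
Since $\int|F_1|\lesssim b^{-(1+\beta)/2}\|F\|_\beta$, the $\mathbb L^2$ distance from $\widetilde K\star F_1$ to $S_m$ is at most a constant times
$$b^{-(3+\beta)/2}(e/4)^{m/2}\|F\|_\beta\lesssim m^{-r/2}\|F\|_\beta.\qquad\square$$

## References

Bertin, K., Lacour, C., and Rivoirard, V. (2016). Adaptive pointwise estimation of conditional density function. *Ann. Inst. Henri Poincaré Probab. Stat.*, 52(2):939–980.

Bilodeau, B., Foster, D. J., and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. *Ann. Statist.*, 51. arXiv:2109.10461.

Brunel, E., Comte, F., and Lacour, C. (2007). Adaptive estimation of the conditional density in presence of censoring. *Sankhyā*, 69(4):734–763.

Cohen, A., Davenport, M. A., and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13(5):819–834.

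Comte, F. and Lacour, C. (2021). Non compact estimation of the conditional density from direct or noisy data. Preprint hal-03276251.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24(2):508–539.

Donoho, D. L., Liu, R. C., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18(3):1416–1437.

Efromovich, S. (2007). Conditional density estimation in a regression setting. *Ann. Statist.*, 35(6):2504–2535.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19(3):1257–1272.

Gajek, L. (1986). On improving density estimators which are not bona fide functions. *Ann. Statist.*, 14(4):1612–1618.

Glad, I. K., Hjort, N. L., and Ushakov, N. G. (2003). Correction of density estimators that are not densities. *Scand. J. Statist.*, 30(2):415–427.

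Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543.

Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli*, 10(2):187–220.

Kohler, M., Krzyżak, A., and Walk, H. (2009). Optimal global rates of convergence for nonparametric regression with unbounded data. *J. Statist. Plann. Inference*, 139(4):1286–1296.

Li, M., Neykov, M., and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. *Electron. J. Stat.*, 16. arXiv:2103.07095.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Norets, A. and Stenborg Petterson, M. (2026). Adaptive Bayesian estimation of conditional densities based on orthogonal polynomials. arXiv:2610.39177.

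Pensky, M. and Vidakovic, B. (1999). Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.*, 27(6):2033–2053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
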